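\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal C}
\newcommand{\Hy}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bU}{\mathbf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\sH}{\mathsf H}
\newcommand{\sF}{\mathsf F}
\newcommand{\St}{\operatorname{St}}
\allowdisplaybreaks

\begin{document}

\title{Multi-Sensor Covert Detection over Gaussian Multiple-Access Channels Without a Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sensors report to a decision center over a Gaussian multiple-access channel, and a warden who hears another noisy superposition of their signals must not notice. The observations are i.i.d.\ over finite alphabets, the gains are fixed and known, the decision center hears every sensor, and covertness is the only constraint on the inputs. We determine the Stein-exponent for any number of sensors and any pair of source distributions, both when covertness is required under the null hypothesis only and when it is required under both hypotheses. The exponent is the minimum of a divergence over an explicit finite union of polytopes, and it does not depend on the Type-I error threshold. It can exceed Shalaby and Papamarcou's zero-rate exponent, because additive identities among the observations let the signals cancel at the warden. In a three-sensor example, communication that is covert under the null hypothesis attains the centralized exponent, while a sublinear number of noise-free bits yields exponent zero. Every exponent below the optimum is achieved without a key and with bounded amplitude. The converse allows arbitrary keys and rests on a stability theorem whose constant does not depend on the blocklength. We also identify the statistic of the observations that can be conveyed with perfect covertness, and show that all other information obeys the square-root law.
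\end{abstract}

\section{Introduction}

In distributed hypothesis testing, remote sensors and a decision center each observe one component of a memoryless source. The source has law $P$ under the null hypothesis $\Hy=0$ and law $Q$ under the alternative $\Hy=1$. The sensors communicate with the decision center, which then guesses the hypothesis. The \emph{Stein-exponent} is the fastest exponential decay of the Type-II error probability that is compatible with a prescribed bound on the Type-I error probability \cite{AC}.

Suppose that the sensors may send only $o(n)$ noise-free bits about $n$ observations. In Han's scheme \cite{Han}, every terminal merely checks whether its own sequence is typical. We denote the resulting exponent by $E_1$. Shalaby and Papamarcou \cite{SP} proved that $E_1$ is optimal when $Q$ is strictly positive; see \cite{ZL} for several sensors. Noisy channels with sublinear input costs were treated in \cite{BSW26} for one sensor and in \cite{BW} for two.

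A \emph{covertness constraint} requires in addition that a warden be unable to tell the transmission from silence. Such a constraint typically limits communication to $O(\sqrt n)$ bits \cite{BGT,Bloch,WWZ}, also on multiple-access channels (MACs) with independent messages \cite{AB}. Covert detection with one sensor and a discrete channel was introduced in \cite{BSW24}. Adamou and Wigger \cite{AW} solved it for positive $Q$ under the usual conditions on the channel. In their model the covert exponent never exceeds $E_1$, and it equals the exponent under an expected sublinear cost constraint. They name systems with several sensors as an open direction.

In the present work we solve the multi-sensor problem for Gaussian MACs with known gains and no power constraint, and we find that both conclusions fail. Consider three sensors of which, in normal operation, exactly one sees a target at each time. If each sensor transmits its indicator minus $1/3$, divided by its gain to a single-antenna warden, then the warden receives pure noise at any transmit power. No two of these sensors have a common part in the sense of G\'acs and K\"orner \cite{GK}. Yet they attain the exponent of a centralized test in a situation where $E_1=0$ (Example~\ref{ex:one}).

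The question is thus how much can be gained from such cancellations. Theorem~\ref{th:main} gives the exact exponent for arbitrary finite-alphabet sources, with no positivity assumption, in both covertness scenarios of \cite{AW}. The answer depends on cancellations over blocks, and not only over single symbols (Example~\ref{ex:two}). With nonzero warden gains, exceeding $E_1$ requires zeros in the null distribution. Cancellation matters for positive sources too: for a single-antenna warden and generic gains, two sensors whose marginals depend on the hypothesis remove the penalty that \cite{AW} found for being covert under both hypotheses (Corollary~\ref{cor}). Theorem~\ref{th:sqrt} goes beyond detection and determines which functions of the sources can be computed covertly.

The main difficulty lies in the converse. Covertness only forces the signals to cancel approximately, and the encoders are arbitrary functions of $n$ letters. We show that approximately cancelling encoders are close to exactly cancelling ones, with a constant that does not depend on $n$ (Lemma~\ref{lem:stab}). For two sensors and one source law, this follows from Witsenhausen's tensorization of maximal correlation \cite{Wit}. For many sensors and one law, it is essentially Hartz's theorem that finite sums of Fock spaces over subspaces of $\mathbb C^d$ are closed \cite{Hartz}. Covertness under both hypotheses imposes two cancellation conditions on the same encoders. This calls for an extension of Hartz's theorem to systems of equations, which fails for general subspaces and which we prove under a finiteness condition that all finite sources satisfy.

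Several other ideas used here have a history. Steering a signal into the warden's null space is familiar for a single multi-antenna transmitter \cite{AK}. Matching encoders to the algebraic structure of sources and channels goes back to \cite{KM,NG}. Loud alarms on atypical observations are taken from \cite{BSW26,AW}. Stability of discrete-valued functions in Hamming distance is studied in \cite{AF}.

\textbf{\textit{Notation:}} We write $[K]=\{1,\ldots,K\}$, and $\|\cdot\|$ is the Euclidean or Hilbert-space norm, or the induced operator norm. The set $\mathcal T^{(m)}_\mu(P)$ contains the length-$m$ sequences whose type is entrywise within $\mu$ of $P$ and vanishes where $P$ does. Logarithms are natural, and divergences and exponents may be infinite.

\section{Problem Setup}

Sensor $k\in[K]$ observes $U_k^n$ over a finite alphabet $\U_k$, and the decision center observes $V^n$ over a finite alphabet $\mathcal V$. Bold letters denote tuples in $\U\triangleq\U_1\times\cdots\times\U_K$, and $u_k^m$ is the $k$-th component of a sequence $\bu^m$. Under $\Hy=H$, the pairs $(\bU_t,V_t)$ are i.i.d.\ with law $P^{(H)}$, where $P^{(0)}=P$ and $P^{(1)}=Q$ are arbitrary. We write $P_k^{(H)}$, or $P_k$ and $Q_k$, for the laws of $U_k$, and $\U^{(H)}\subseteq\U$ for the support of $\bU$ under $P^{(H)}$.

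The sensors and the decision center share a secret key $S$, which is independent of the sources and uniform on a finite set of any size. There is no feedback and no link between sensors. Sensor $k$ sends $X_k^n=f_k^{(n)}(U_k^n,S)\in\mathbb R^n$. The decision center and the warden receive, respectively,
\begin{equation}
Y_t=\sum_{k=1}^K h_kX_{k,t}+N_t,\qquad Z_t=\sum_{k=1}^K g_kX_{k,t}+N'_t,\qquad t\in[n].
\end{equation}
The gains $h_k\in\mathbb R^{r_Y}\setminus\{0\}$ and $g_k\in\mathbb R^{r_Z}$ are fixed and known to everyone. Each noise sequence is i.i.d.\ standard Gaussian and independent of the sources and the key.

The decision center forms a guess $\hat\Hy$ from $(V^n,Y^n,S)$. Its error probabilities are $\alpha_n\triangleq\Pr[\hat\Hy=1|\Hy=0]$ and $\beta_n\triangleq\Pr[\hat\Hy=0|\Hy=1]$. Covertness under $\Hy=H$ is measured by
\begin{equation}
d_{n,H}\triangleq D\big(P_{Z^n|\Hy=H}\,\big\|\,\mathcal N(0,I)\big).
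\end{equation}
Let $\C$ be the set of hypotheses under which covertness is imposed. Throughout, $\C=\{0\}$ or $\C=\{0,1\}$.

\begin{definition}
For $\epsilon\in[0,1)$, the \emph{covert Stein-exponent} $\theta^*_\C(\epsilon)$ is the supremum of $\varliminf_n-\frac1n\log\beta_n$ over all sequences of schemes with $\varlimsup_n\alpha_n\le\epsilon$ and $d_{n,H}\to0$ for every $H\in\C$.
\end{definition}

Let $\mathcal J\triangleq\{k:P_k\neq Q_k\}$. These are the sensors that can recognize the hypothesis on their own, and hence can use a different encoder for each hypothesis. Define the set of \emph{mode vectors}
\begin{equation}
\mathcal B_\C\triangleq\{b\in\C^K: b_k=0\text{ for all }k\notin\mathcal J\}.
\end{equation}
For $\C=\{0\}$ it contains only the zero vector.

\begin{definition}\label{def:code}
A \emph{cancelling code} of length $m$ is a family $\sigma$ of functions $\sigma_k^{(H)}:\U_k^m\to\mathbb R$, for $k\in[K]$ and $H\in\C$, such that
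\begin{equation}
\sum_k g_k\,\sigma_k^{(H)}(u_k^m)=0\qquad\text{for all }H\in\C\text{ and }\bu^m\in(\U^{(H)})^m,
\end{equation}
and such that $\sigma_k^{(H)}$ does not depend on $H$ when $k\notin\mathcal J$.
\end{definition}

\begin{definition}
Let $b\in\mathcal B_\C$. A set $\mathcal R\subseteq\U\times\U^{(0)}$ is \emph{$b$-confusable} if
\begin{equation}\label{eq:conf}
\sum_k h_k\,\sigma_k^{(b_k)}(u_k^m)=\sum_k h_k\,\sigma_k^{(0)}(\tilde u_k^m)
\end{equation}
for every $m$, every cancelling code $\sigma$ of length $m$, and all sequences with $(\bu_i,\tilde\bu_i)\in\mathcal R$ for $i\in[m]$.
\end{definition}

Subsets of $b$-confusable sets are $b$-confusable. Although the definition involves all lengths, the next lemma reduces it to one finite problem of linear algebra, obtained by listing each element of $\mathcal R$ once.

\begin{lemma}\label{lem:generic}
Fix $m$, and let $(b,\bu^m,\tilde\bu^m)$ range over $\mathcal B_\C\times\U^m\times(\U^{(0)})^m$.
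\begin{enumerate}
\item If a triple satisfies \eqref{eq:conf} for all cancelling codes of length $m$, then $\{(\bu_i,\tilde\bu_i):i\in[m]\}$ is $b$-confusable.
\item There is a cancelling code of length $m$, called \emph{generic}, such that any triple satisfying \eqref{eq:conf} for this code satisfies it for all cancelling codes of length $m$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Any length-$n$ sequence of pairs from the set in 1) has the form $(\bu_{\phi(t)},\tilde\bu_{\phi(t)})_{t\in[n]}$ for some $\phi:[n]\to[m]$. If $\sigma$ is a cancelling code of length $n$, then the functions $w^m\mapsto\sigma_k^{(H)}(w_{\phi(1)},\ldots,w_{\phi(n)})$ form a cancelling code of length $m$. This proves 1).

The cancelling codes of length $m$ form a real vector space, and each triple defines through \eqref{eq:conf} a subspace. Finitely many proper subspaces cannot cover the space. Any code outside all of them is generic.
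\end{IEEEproof}

\section{Results}

Define
\begin{equation}\label{eq:E}
E^*_\C\triangleq\min_{b\in\mathcal B_\C}\ \min_{\pi}\ D(\pi_{\bU V}\|Q),
\end{equation}
where $\pi$ ranges over the pmfs of triples $(\bU,\tilde\bU,V)$ on $\U\times\U^{(0)}\times\mathcal V$ that satisfy
\begin{equation}\label{eq:constraints}
\pi_{U_k}=P_k^{(b_k)}\ \ (k\in[K]),\qquad \pi_{\tilde\bU V}=P,\qquad \operatorname{supp}\pi_{\bU\tilde\bU}\text{ is $b$-confusable}.
\end{equation}
A minimum over an empty set is $+\infty$. For each $b$ the feasible set is a finite union of polytopes. One should think of $\bU$ as the true observation and of $\tilde\bU$ as an innocent explanation of the received signal. For comparison, we use the multi-sensor versions of two exponents from \cite{AW}:
\begin{equation}
E_1\triangleq\min_{\substack{\pi_{U_k}=P_k\ \forall k\\ \pi_V=P_V}}D(\pi_{\bU V}\|Q),\qquad
E_3\triangleq\min_{\substack{\pi_{U_k}=Q_k\ \forall k\\ \pi_V=P_V}}D(\pi_{\bU V}\|Q).
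\end{equation}
Dropping the support constraint gives $E^*_{\{0\}}\geq E_1$, and choosing $\bU=\tilde\bU$ gives $E^*_{\{0\}}\le D(P\|Q)$.

\begin{theorem}[Covert Stein-Exponent]\label{th:main}
In the model of Section~II, for $\C=\{0\}$ and for $\C=\{0,1\}$,
\begin{equation}
\theta^*_\C(\epsilon)=E^*_\C\qquad\text{for all }\epsilon\in[0,1).
\end{equation}
More precisely:
\begin{enumerate}
\item Every $\theta<E^*_\C$ is achieved without a key and with inputs bounded by a constant that depends on $\theta$ but not on $n$. Moreover, $\alpha_n$ and $d_{n,H}$, $H\in\C$, decay exponentially.
\item There is a constant $c$, depending only on $P$, $Q$, $\epsilon$ and the gains, such that every scheme with $\alpha_n\le\epsilon$ satisfies
\begin{equation}\label{eq:finite}
-\log\beta_n\le nE^*_\C+c\big(\sqrt n+\sqrt{nd_n}+d_n\big),\qquad d_n\triangleq\sum_{H\in\C}d_{n,H}.
\end{equation}
\end{enumerate}
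\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach} for part 1) and Section~\ref{sec:conv} for part 2).
\end{IEEEproof}

\begin{remark}
By \eqref{eq:finite}, the exponent is unchanged if covertness is relaxed to $d_n=o(n)$. If $E^*_\C=0$ and $d_n$ is bounded, then $-\log\beta_n=O(\sqrt n)$.
\end{remark}

Our second theorem describes what the decision center can learn about the observations. Take $\C=\{0\}$. Call $\bu,\tilde\bu\in\U^{(0)}$ equivalent if they satisfy \eqref{eq:conf} for all cancelling codes of length one. Let $T(\bu)$ be the class of $\bu$, and put $T_t\triangleq T(\bU_t)$.

\begin{theorem}[Square-Root Law for Correlated Sources]\label{th:sqrt}
In the model of Section~II, the following hold under $\Hy=0$.
\begin{enumerate}
\item There are keyless encoders with $d_{n,0}=0$ and amplitude $O(\sqrt{\log n})$ for which the decision center recovers $T^n$ with probability tending to one.
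\item For a constant $c$ that depends only on $P$ and the gains, all encoders satisfy
\begin{equation}\label{eq:sqrt}
I(\bU^n;Y^n|T^n,V^n,S)\le c\big(\sqrt{nd_{n,0}}+d_{n,0}\big).
\end{equation}
\end{enumerate}
Consequently, the values $\psi(\bU_t,V_t)$ of a function $\psi$ can be reproduced with vanishing symbol error rate and $d_{n,0}\to0$ if and only if $\psi(\bU,V)$ is almost surely a function of $(T(\bU),V)$.
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:ach} and~\ref{sec:conv}.
\end{IEEEproof}

\begin{corollary}[Single-Antenna Warden]\label{cor}
Let $r_Z=1$ and $g_k\ne0$ for all $k$, and put $\lambda_k\triangleq h_k/g_k$.
\begin{enumerate}
\item Suppose $\U^{(0)}=\U^{(1)}=\U$. Then $E^*_{\{0\}}=E_1$. Furthermore, $E^*_{\{0,1\}}=\min\{E_1,E_3\}$ if $\lambda_k$ is the same for all $k\in\mathcal J$, and $E^*_{\{0,1\}}=E_1$ otherwise.
\item Suppose all $\lambda_k$ are equal. Let $\bar\U$ be the set of $\bu\in\U$ that satisfy every real identity $\sum_k\varphi_k(u_k)=0$ that holds on $\U^{(0)}$. Then $E^*_{\{0\}}$ is the minimum defining $E_1$ with the additional constraint $\pi_\bU(\bar\U)=1$.
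\item Suppose $K=2$. Let $c_k(u_k)$ be the connected component of $u_k$ in the bipartite graph with edge set $\U^{(0)}$. If $\lambda_1=\lambda_2$, then $E^*_{\{0\}}$ is the minimum defining $E_1$ with the additional constraint that $c_1(U_1)=c_2(U_2)$ almost surely. If $\lambda_1\ne\lambda_2$, one further requires that $(c_1(U_1),V)$ have the same law as under $P$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) With full supports, all functions in a cancelling code are constant. Every set is therefore $0$-confusable, and $b=0$ contributes $E_1$. For $b\neq0$, Condition~\eqref{eq:conf} says that $\sum_{k\in\mathcal J}b_kh_k\delta_k=0$ whenever $\sum_{k\in\mathcal J}g_k\delta_k=0$, where $\delta_k=\sigma_k^{(1)}-\sigma_k^{(0)}$. This holds if and only if $b_k\lambda_k$ is constant on $\mathcal J$. Since $\lambda_k\neq0$, this means that $b_k=1$ on $\mathcal J$ and $\lambda_k$ is constant there. Such a $b$ contributes $E_3$.

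2) The right-hand side of \eqref{eq:conf} is zero, so codes of length one force $\mathcal R\subseteq\bar\U\times\U^{(0)}$. Conversely, suppose $\sum_kg_k\sigma_k^{(0)}$ vanishes on $\bar\U^{i-1}\times(\U^{(0)})^{m-i+1}$. Freezing all positions but the $i$-th gives a one-letter identity on $\U^{(0)}$, which extends to $\bar\U$. By induction on $i$ the sum vanishes on $\bar\U^m$. Hence $\bar\U\times\U^{(0)}$ is $0$-confusable.

3) Only letters with $P_k(u_k)>0$ matter. On $(\U^{(0)})^m$, the common value of $g_1\sigma_1^{(0)}$ and $-g_2\sigma_2^{(0)}$ is unchanged when one letter is replaced by an adjacent edge. It is therefore a function $F$ of the sequence of components, and every $F$ occurs. Writing $c_1^m,c_2^m,\tilde c^m$ for the component sequences of $u_1^m,u_2^m,\tilde\bu^m$, Condition~\eqref{eq:conf} reads
\[
\lambda_1F(c_1^m)-\lambda_2F(c_2^m)=(\lambda_1-\lambda_2)F(\tilde c^m)\qquad\text{for all }F.
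\]
This is equivalent to $c_1^m=c_2^m$ if $\lambda_1=\lambda_2$, and to $c_1^m=c_2^m=\tilde c^m$ otherwise. The claim follows from \eqref{eq:constraints}.
\end{IEEEproof}

For $K=1$, part 1) has the form of the results of \cite{AW} for fully-connected channels, with their channel-dependent exponent $E_2$ set to infinity.

\begin{example}\label{ex:one}
Let $K=3$ and let $V$ be constant. Under $P$, the tuple $\bU$ is uniform on $\{100,010,001\}$. Under $Q$, its entries are independent Bernoulli$(1/3)$ variables. The marginals agree and $Q$ is positive, so the exponent with $o(n)$ noise-free bits is $E_1=0$.

Let the warden have one antenna and nonzero gains. The code $\sigma_k^{(0)}(u)=(u-\frac13)/g_k$ is cancelling. For $\bu=000$ and $\tilde\bu$ with its one in position $j$, the two sides of \eqref{eq:conf} differ by $h_j/g_j\ne0$. Thus $\pi_\bU(000)=0$. The marginal constraints give $\E_\pi[U_1+U_2+U_3]=1$, and so $\pi_\bU=P_\bU$. Hence
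\[
\theta^*_{\{0\}}(\epsilon)=D(P\|Q)=\log\tfrac94,
\]
which is the exponent of a decision center that sees all observations.
\end{example}

\begin{example}\label{ex:two}
Let $K=4$ and let $V$ be constant. The sensors see the same fair bit under $P$ and independent fair bits under $Q$. The warden has three antennas, which receive $X_1-X_2$, $X_2-X_3$ and $X_3-X_4$ in noise. The decision center receives $X_1-X_2+X_3-X_4$ in noise.

For $\C=\{0\}$, a code is cancelling exactly when all sensors use the same function. So \eqref{eq:conf} holds for all codes if and only if $\{u_1^m,u_3^m\}=\{u_2^m,u_4^m\}$ as multisets. Thus $\pi_\bU$ must be supported on one of the two four-point sets $\{u_1=u_2,u_3=u_4\}$ and $\{u_1=u_4,u_3=u_2\}$, and $\theta^*_{\{0\}}(\epsilon)=\log4$. This lies strictly between $E_1=0$ and $D(P\|Q)=\log8$. Codes of length one would only confine $\pi_\bU$ to the six-point union of the two sets, which gives $\log\frac83$.
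\end{example}

\section{Proof of the Achievability Results in Theorems~\ref{th:main} and~\ref{th:sqrt}}\label{sec:ach}

\subsection{Achievability in Theorem~\ref{th:main}}

Exponent zero is achieved by staying silent and always declaring $\hat\Hy=0$. So fix $0<\theta<\theta'<E^*_\C$.

\subsubsection{Choice of parameters}
Choose $\eta\in(0,\frac12)$ such that $\zeta\triangleq1-(K+1)\eta$ satisfies $\zeta\theta'>\theta$.

Let $E(\mu)$ be the minimum in \eqref{eq:E} when the equalities in \eqref{eq:constraints} need only hold entrywise within $\mu$. The relaxed feasible sets are compact and nested, and divergence is lower semicontinuous. Hence $E(\mu)\to E^*_\C$ as $\mu\downarrow0$. Fix $\mu>0$ so small that $E(\mu)>\theta'$ and that $\mathcal T_\mu^{(m)}(P_k)$ and $\mathcal T_\mu^{(m)}(Q_k)$ are disjoint for all $k\in\mathcal J$ and all $m$.

Put $p\triangleq2(m+1)^{|\U||\mathcal V|}e^{-m\theta'}$. Fix $m\ge K+1$ so large that
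\begin{equation}\label{eq:m}
\frac1m\Big(\zeta\log\frac1p-\log2\Big)>\theta,
\end{equation}
and that each of the sets $\mathcal T_\mu^{(m)}(P)$ and $\mathcal T_\mu^{(m)}(P_k^{(H)})$ has probability above $1-\eta/4$ under its own law.

Let $\sigma$ be a generic code of length $m$. Let $\gamma>0$ be the smallest of the norms $\|h_k\|$ and of the nonzero distances between the two sides of \eqref{eq:conf} for this code. Finally, choose $A$ so large that
\begin{equation}\label{eq:A}
(K+1)\Pr[\|N_1\|\ge A\gamma/2]\le\min\{\eta/4,\,e^{-m\theta'}\}.
\end{equation}

\subsubsection{Coding scheme}
Split the observations and the channel uses into $B=\lfloor n/m\rfloor$ blocks of length $m$. All inputs not specified below are zero.

\noindent\underline{Sensor $k$:} The possible modes are the elements of $\C$ if $k\in\mathcal J$, and only $0$ otherwise. The sensor is in mode $H$ if at least $(1-\eta)B$ of its blocks lie in $\mathcal T_\mu^{(m)}(P_k^{(H)})$. At most one mode qualifies. In mode $H$, the sensor sends $A\sigma_k^{(H)}(u_k^m)$ in the first slot of each block, where $u_k^m$ is its observation in that block. If no mode qualifies, it raises an \emph{alarm} by sending $A$ in slot $k+1$ of every block.

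\noindent\underline{Decision center:} A block with observation $v^m$ and outputs $y_1,\ldots,y_m$ \emph{passes} if $\|y_{k+1}\|<A\gamma/2$ for all $k$, and if some $\tilde\bu^m$ with $(\tilde\bu^m,v^m)\in\mathcal T_\mu^{(m)}(P)$ satisfies
\[
\Big\|y_1-A\sum_kh_k\sigma_k^{(0)}(\tilde u_k^m)\Big\|<A\gamma/2 .
\]
The decision is $\hat\Hy=0$ if and only if at least $(1-\eta)B$ blocks pass.

\subsubsection{Analysis of the covertness constraint}
Let $H\in\C$ be the true hypothesis. By Hoeffding's inequality, outside an event of exponentially small probability, the sensors in $\mathcal J$ are in mode $H$ and the others are in mode $0$. All sensors then use the functions $\sigma_k^{(H)}$, so the warden's noiseless signal is zero by Definition~\ref{def:code}. On the exceptional event this signal has energy $O(n)$. By convexity of divergence, $d_{n,H}$ is at most half the expected energy, and so it decays exponentially.

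\subsubsection{Analysis of the error probabilities}
Call a block \emph{noisy} if one of its first $K+1$ noise vectors at the decision center has norm at least $A\gamma/2$.

\noindent\underline{Analysis of $\alpha_n$:} If all sensors are in mode $0$, then a block passes whenever it is not noisy and its source pair lies in $\mathcal T_\mu^{(m)}(P)$. Under $\Hy=0$ these conditions fail independently across blocks, with probability below $\eta/2$. By Hoeffding's inequality, $\alpha_n$ decays exponentially.

\noindent\underline{Analysis of $\beta_n$:} Call a block \emph{rare} if it is noisy or if the type of its source pair has divergence at least $\theta'$ from $Q$. Under $\Hy=1$, blocks are rare independently of each other. By \eqref{eq:A} and the method of types, each is rare with probability at most $p$. We claim that $\hat\Hy=0$ implies that at least $\zeta B$ blocks are rare.

If some sensor raises an alarm, then every passing block is noisy, because $\|h_k\|\ge\gamma$. Otherwise the modes form a vector $b\in\mathcal B_\C$. At least $\zeta B$ blocks then pass and satisfy $u_k^m\in\mathcal T_\mu^{(m)}(P_k^{(b_k)})$ for all $k$. Consider such a block that is not noisy, and the sequence $\tilde\bu^m$ found by the decision center. The two sides of \eqref{eq:conf} are at distance less than $\gamma$, so they are equal. By Lemma~\ref{lem:generic}, the joint type of $(\bu^m,\tilde\bu^m,v^m)$ is feasible for $E(\mu)$. The block is therefore rare, which proves the claim.

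It follows that $\beta_n\le2^Bp^{\zeta B}$, and \eqref{eq:m} gives $\varliminf_n-\frac1n\log\beta_n>\theta$.

\subsection{Achievability in Theorem~\ref{th:sqrt}}

Let $\sigma$ be a generic code of length one, and send $X_{k,t}=A\sigma_k^{(0)}(U_{k,t})$. The warden receives pure noise. The noiseless signal at the decision center is an injective function of $T_t$, with minimum distance proportional to $A$. If $A$ is a large enough multiple of $\sqrt{\log n}$, nearest-neighbor decoding errs with probability $o(1/n)$ per symbol. The union bound finishes the proof.

\section{Proof of the Converse Results in Theorems~\ref{th:main} and~\ref{th:sqrt}}\label{sec:conv}

\subsection{Definitions and Lemmas Used in Both Proofs}

Fix a scheme, and define the expected energy at the warden
\[
W_H\triangleq\E\Big[\sum_{t=1}^n\Big\|\sum_kg_kX_{k,t}\Big\|^2\,\Big|\,\Hy=H\Big],\qquad W\triangleq\sum_{H\in\C}W_H .
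\]
The first lemma is the standard energy bound behind the square-root law \cite{BGT,WWZ}.

\begin{lemma}[Covertness Limits the Warden's Energy]\label{lem:energy}
We have $W_H\le\sqrt{8nr_Zd_{n,H}}+8d_{n,H}$.
\end{lemma}
\begin{IEEEproof}
Put $M=nr_Z$ and $d=d_{n,H}$. For $0<s\le\frac12$, the Donsker--Varadhan inequality applied to $s\|z^n\|^2/2$ gives
\[
d\ge\frac s2(M+W_H)+\frac M2\log(1-s)\ge\frac s2W_H-\frac M2s^2 .
\]
Thus $W_H\le2d/s+Ms$. Take $s=\min\{\frac12,\sqrt{2d/M}\}$, or let $s\downarrow0$ if $d=0$.
\end{IEEEproof}

\begin{lemma}[Stability of Cancellation]\label{lem:stab}
There is a constant $C$, depending only on the laws $P^{(H)}$, $H\in\C$, on $\mathcal J$ and on the gains $g_k$, with the following property. For every $n$ and all functions $f_k:\U_k^n\to\mathbb R$, some cancelling code $\sigma$ of length $n$ satisfies
\[
\sum_{H\in\C}\sum_k\E\Big[\big(f_k(U_k^n)-\sigma_k^{(H)}(U_k^n)\big)^2\Big|\Hy=H\Big]
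\le C\sum_{H\in\C}\E\Big[\Big\|\sum_kg_kf_k(U_k^n)\Big\|^2\Big|\Hy=H\Big].
\]
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Let $f_{k,t}(\cdot,s)$ be the input of sensor $k$ at time $t$ under key $s$. Applying Lemma~\ref{lem:stab} for each pair $(t,s)$ gives cancelling codes $\sigma_{t,s}$ and residuals
\[
r_{k,t}^{(H)}(u_k^n,s)\triangleq f_{k,t}(u_k^n,s)-\sigma_{t,s,k}^{(H)}(u_k^n).
\]
Summing over $t$ and averaging over the key, we obtain
\begin{equation}\label{eq:res}
\sum_{H\in\C}\sum_{k,t}\E\big[r_{k,t}^{(H)}(U_k^n,S)^2\,\big|\,\Hy=H\big]\le CW.
\end{equation}
Each term in \eqref{eq:res} involves the observation of one sensor only. The bound therefore survives any change of the joint law that preserves the marginals.

\subsection{Converse in Theorem~\ref{th:main}}

Assume $E^*_\C<\infty$, and let $(b,\pi)$ attain the minimum in \eqref{eq:E}. Let $\nu(\bu^n,s)\in\mathbb R^{nr_Y}$ be the noiseless signal at the decision center. We define two laws for $(\bU^n,\tilde\bU^n,V^n,S,Y^n)$. In both, the key and the noise are independent of the source triple and of each other.
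\begin{itemize}
\item Under $\mathbb P$, the triple $(\bU^n,\tilde\bU^n,V^n)$ has law $\pi^{\otimes n}$, and $Y^n=\nu(\tilde\bU^n,S)+N^n$.
\item Under $\mathbb Q$, the triple has law $(Q\,\pi_{\tilde\bU|\bU V})^{\otimes n}$, and $Y^n=\nu(\bU^n,S)+N^n$. The conditional pmf is chosen arbitrarily where it is undefined.
\end{itemize}
Since $\pi_{\tilde\bU V}=P$, the data $(V^n,Y^n,S)$ of the decision center are distributed under $\mathbb P$ as under $\Hy=0$. Under $\mathbb Q$ they are distributed as under $\Hy=1$. Therefore
\begin{equation}\label{eq:two}
\mathbb P[\hat\Hy=0]\ge1-\epsilon,\qquad\mathbb Q[\hat\Hy=0]=\beta_n .
\end{equation}

Put $\Delta\triangleq\nu(\tilde\bU^n,S)-\nu(\bU^n,S)$. Under $\mathbb P$, all pairs $(\bU_i,\tilde\bU_i)$ lie in one $b$-confusable set. The contributions of the codes $\sigma_{t,s}$ to $\Delta$ thus vanish by \eqref{eq:conf}, and
\[
\Delta_t=\sum_kh_k\Big(r_{k,t}^{(0)}(\tilde U_k^n,S)-r_{k,t}^{(b_k)}(U_k^n,S)\Big).
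\]
Under $\mathbb P$, the sequence $\tilde U_k^n$ is i.i.d.\ $P_k^{(0)}$ and $U_k^n$ is i.i.d.\ $P_k^{(b_k)}$. By the Cauchy--Schwarz inequality and \eqref{eq:res},
\begin{equation}\label{eq:Delta}
\E_{\mathbb P}\|\Delta\|^2\le C'W,\qquad C'\triangleq4C\sum_k\|h_k\|^2 .
\end{equation}

We have $\mathbb P\ll\mathbb Q$, and under $\mathbb P$ the log-likelihood ratio equals
\[
\Lambda\triangleq\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{i=1}^n\log\frac{\pi_{\bU V}(\bU_i,V_i)}{Q(\bU_i,V_i)}+\frac12\|\Delta\|^2+\langle\Delta,N^n\rangle .
\]
The summands of the first term are i.i.d.\ with mean $E^*_\C$ and some finite variance $v$. The last term has second moment $\E_{\mathbb P}\|\Delta\|^2$. Hence
\[
\E_{\mathbb P}|\Lambda-nE^*_\C|\le\kappa_n\triangleq\sqrt{nv}+C'W+1 .
\]
By Markov's inequality, $\Lambda$ exceeds $\tau\triangleq nE^*_\C+2\kappa_n/(1-\epsilon)$ with $\mathbb P$-probability at most $(1-\epsilon)/2$. Together with \eqref{eq:two}, this gives
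\begin{equation}\label{eq:beta}
\beta_n\ge e^{-\tau}\,\mathbb P[\hat\Hy=0,\ \Lambda\le\tau]\ge\frac{1-\epsilon}2\,e^{-\tau}.
\end{equation}
Lemma~\ref{lem:energy} now yields \eqref{eq:finite}. Applying \eqref{eq:finite} with any threshold in $(\epsilon,1)$ shows that $\theta^*_\C(\epsilon)\le E^*_\C$.

\begin{remark}
Suppose covertness is replaced by the constraint that the expected total input energy under $\Hy=0$ be $o(n)$. Then $\E_{\mathbb P}\|\Delta\|^2=o(n)$ holds for $b=0$ without any support constraint, and the same argument bounds the exponent by $E_1$. In Example~\ref{ex:one}, covertness thus permits a strictly larger exponent than an expected sublinear cost.
\end{remark}

\begin{remark}
Among schemes whose amplitude is bounded uniformly in $n$, the optimal exponent remains $E^*_\C$ if covertness is defined by vanishing total variation distance. Achievability follows from Pinsker's inequality. For the converse, \eqref{eq:beta} only needs $W=o(n)$. If $W_H\ge\delta n$ along a subsequence, bounded amplitude implies that the warden's signal has energy at least $\delta n/2$ with probability bounded away from zero. A threshold test on $\|Z^n\|^2$ then keeps the total variation distance away from zero.
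\end{remark}

\subsection{Converse in Theorem~\ref{th:sqrt}}

Take $\C=\{0\}$ and condition on $\Hy=0$. Freezing all positions but one at letters of $\U^{(0)}$ turns a cancelling code of length $n$ into one of length one. Changing one letter at a time, we see that $\sum_kh_k\sigma^{(0)}_{t,s,k}(u_k^n)$ depends on $\bu^n\in(\U^{(0)})^n$ only through the classes $T(\bu_1),\ldots,T(\bu_n)$. Hence $Y^n=F(T^n,S)+R+N^n$ for some function $F$, where $R_t=\sum_kh_kr_{k,t}^{(0)}(U_k^n,S)$. Using $\mathcal N(F(T^n,S),I)$ as a reference law for $Y^n$, we get
\[
I(\bU^n;Y^n|T^n,V^n,S)\le\tfrac12\E\|R\|^2\le\tfrac12CW_0\sum_k\|h_k\|^2 .
\]
Lemma~\ref{lem:energy} gives \eqref{eq:sqrt}. Finally, if $\psi$ is reproduced with vanishing symbol error rate and $d_{n,0}\to0$, then Fano's inequality and \eqref{eq:sqrt} give $nH(\psi(\bU,V)|T(\bU),V)=o(n)$. So this conditional entropy is zero.

\section{Conclusion}

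We determined the covert Stein-exponent for any number of sensors and arbitrary finite-alphabet memoryless sources, over Gaussian MACs with known gains and no power constraint. With several sensors, covertness limits the superposition at the warden but not the individual signals. Up to a residual of energy $O(\sqrt n)$, every covert scheme is an exactly cancelling code. These codes determine both the exponent and the information that escapes the square-root law.

At a fixed finite power, $E^*_\C$ is only shown to be an upper bound, which is approached as the power grows. The exact exponent in that case is left open. That problem contains non-covert distributed testing over a Gaussian channel, as one sees by giving two sensors the same observation and the gains $(g_1,g_2)=(1,1)$ and $(h_1,h_2)=(1,-1)$. Discrete MACs and networks with feedback are also not covered here.

\appendix[Proof of Lemma~\ref{lem:stab}]

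\subsection{Reduction to a Statement on Tensor Powers}

A \emph{system} consists of a finite set of \emph{unknowns} $a$ and a finite set of \emph{equations} $e$, with finite-dimensional complex Hilbert spaces $\sV_a$ and $\sH_e$. Each equation involves a nonempty set $\mathcal I_e$ of unknowns. For each $a\in\mathcal I_e$ we are given an isometric embedding $J_{ea}:\sV_a\to\sH_e$ and a vector $g_{ea}\in\mathbb C^{r_Z}$. For $n\ge0$ and $f=(f_a)\in\bigoplus_a\sV_a^{\otimes n}$, define
\[
(L_nf)_e\triangleq\sum_{a\in\mathcal I_e}g_{ea}\otimes J_{ea}^{\otimes n}f_a ,
\]
where every zeroth tensor power is $\mathbb C$.

For $a,a'\in\mathcal I_e$, the \emph{link} $J_{ea'}^{-1}J_{ea}$ is the partially defined isometry from $\sV_a$ to $\sV_{a'}$ with domain $\{w:J_{ea}w\in J_{ea'}\sV_{a'}\}$. A \emph{chain} is a composition of links, regarded as a partially defined map. Identity maps count as chains, and the inverse of a chain is a chain. The system is \emph{tame} if it has only finitely many distinct chains.

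\begin{proposition}\label{prop}
For every tame system there is a constant $C$ such that
\begin{equation}\label{eq:gap}
\operatorname{dist}(f,\ker L_n)\le C\|L_nf\|\qquad\text{for all }n\ge0\text{ and all }f.
\end{equation}
\end{proposition}

The case of one equation is essentially the theorem of Hartz \cite{Hartz}. With two equations, tameness cannot be dropped: the scalar equations $f_1-f_2=0$ and $f_1-z^nf_2=0$ violate \eqref{eq:gap} when $|z|=1$ and $z$ is not a root of unity.

To deduce Lemma~\ref{lem:stab}, take one equation for each $H\in\C$, with space $L^2(P_\bU^{(H)})$. It involves the unknowns $(k,H)$, $k\in[K]$, with spaces $L^2(P_k^{(H)})$ and vectors $g_k$. The unknowns $(k,0)$ and $(k,1)$ are identified when $k\notin\mathcal J$. Each embedding regards a function of $U_k$ as a function of $\bU$, so it is an injective unital algebra homomorphism. Every chain is thus an isomorphism between unital subalgebras of function algebras on finite sets. Such subalgebras correspond to partitions, and isomorphisms to bijections between their blocks. Hence the system is tame.

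The real part of an element of $\ker L_n$, extended by zero outside the supports, is a cancelling code. It is no farther from a real $f$ than the element itself. Squaring \eqref{eq:gap} therefore gives Lemma~\ref{lem:stab}.

\subsection{Averaged Operators}

We use the mean-field operators of quantum statistical mechanics; see, e.g., \cite{RW}. Let $\St(\sH)$ be the compact set of \emph{states} on $\sH$, i.e., positive semidefinite operators of trace one, with the Hilbert--Schmidt distance. For an operator $G$ on $\sH^{\otimes\ell}$, define its \emph{symbol} $\hat G(\rho)\triangleq\operatorname{tr}(G\rho^{\otimes\ell})$. For $n\geq\ell$, let $G^{[n]}$ be the operator on $\sH^{\otimes n}$ obtained by letting $G$ act on an ordered $\ell$-tuple of distinct positions and averaging over all such tuples.

By the Stone--Weierstrass theorem, symbols are uniformly dense in the continuous functions on $\St(\sH)$. Tensoring with identities lets finitely many symbols share the same $\ell$.

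\begin{lemma}\label{lem:mf}
Let $G$ be an operator on $\sH^{\otimes\ell}$.
\begin{enumerate}
\item $\varlimsup_n\|G^{[n]}\|\le\max_\rho|\hat G(\rho)|$.
\item Let $J:\sV\to\sH$ be an isometric embedding and $G_J\triangleq(J^*)^{\otimes\ell}GJ^{\otimes\ell}$. Then $G_J$ has symbol $\rho\mapsto\hat G(J\rho J^*)$, and $\|G^{[n]}J^{\otimes n}-J^{\otimes n}G_J^{[n]}\|\to0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Two independent random $\ell$-tuples intersect with probability at most $\ell^2/n$.

1) Let $f$ be a unit vector. Average the state $ff^*$ over all permutations of the positions, and let $\omega$ be its marginal on $2\ell$ positions. Then $\|G^{[n]}f\|^2=\operatorname{tr}((G^*\otimes G)\omega)+O(1/n)$, uniformly in $f$. The finite quantum de Finetti theorem \cite{CKMR} states that the $j$-position marginal of a permutation-invariant state on $\sH^{\otimes n}$ is within $4j(\dim\sH)^2/n$, in trace norm, of a mixture of states $\rho^{\otimes j}$. Since $\operatorname{tr}((G^*\otimes G)\rho^{\otimes2\ell})=|\hat G(\rho)|^2$, the claim follows.

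2) The formula for the symbol is immediate. Put $X=GJ^{\otimes\ell}-J^{\otimes\ell}G_J$, so that $(J^*)^{\otimes\ell}X=0$. The operator to be bounded is the average over tuples $I$ of the operators $X_I$ that act as $X$ on $I$ and as $J$ elsewhere. For disjoint tuples, $X_{I'}^*X_I=0$. The squared norm of the average is thus at most $\|X\|^2\ell^2/n$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop}}

We use induction on $d=\max_a\dim\sV_a$. For each fixed $n$, some constant works in \eqref{eq:gap} because the dimension is finite. It therefore suffices to treat large $n$, and the case $d=0$ is trivial. Let $d\ge1$, and assume the proposition for all tame systems with smaller $d$. The plan is to cut $f$ into pieces, each of which nearly solves a system whose spaces share a common subspace.

\subsubsection{Systems with a common subspace}
Suppose there are a space $\sF\ne\{0\}$ and isometric embeddings $\iota_a:\sF\to\sV_a$ for all $a$, such that $J_{ea}\iota_a$ does not depend on $a\in\mathcal I_e$. Then we may write
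\[
\sV_a=\sF\oplus\sV_a',\qquad\sH_e=\sF\oplus\sH_e',\qquad J_{ea}=\mathrm{id}_\sF\oplus J_{ea}' .
\]
Every chain has the form $\mathrm{id}_\sF\oplus\tau'$, where $\tau'$ is the corresponding chain of the primed system. So the primed system is tame, and it has smaller $d$. Expanding the tensor powers shows that $L_n$ is the orthogonal direct sum, over the subsets $I\subseteq[n]$, of the operators $L'_{|I|}\otimes\mathrm{id}_\sF^{\otimes(n-|I|)}$. The constant of the primed system therefore works for $L_n$.

\subsubsection{Local systems}
Return to the general case. Let $\Omega$ be the disjoint union of the sets $\St(\sV_a)$. Write $(a,\rho)\sim(a',\rho')$ if $\rho'=\tau\rho\tau^*$ for a chain $\tau$ from $\sV_a$ to $\sV_{a'}$ whose domain contains the range of $\rho$. This is an equivalence relation. By tameness, its classes are finite and its graph is closed.

Fix $x=(a_0,\rho_0)\in\Omega$, and let $\sF$ be the range of $\rho_0$. A \emph{frame} is a pair $(a,\iota)$, where $\iota:\sF\to\sV_a$ is the restriction of a chain from $\sV_{a_0}$ whose domain contains $\sF$. There are finitely many frames. The \emph{local system} at $x$ is defined as follows.
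\begin{itemize}
\item Its unknowns are the frames $(a,\iota)$, with spaces $\sV_a$.
\item Its equations are the pairs $(e,\kappa)$ such that $\kappa=J_{ea}\iota$ for some frame with $a\in\mathcal I_e$, with spaces $\sH_e$.
\item Equation $(e,\kappa)$ involves all frames $(a,\iota)$ with $a\in\mathcal I_e$ and $J_{ea}\iota=\kappa$, with the original $J_{ea}$ and $g_{ea}$.
\end{itemize}
Composing a frame with a link shows the following fact.
\begin{quote}
(F) Given an equation $(e,\kappa)$ and $a\in\mathcal I_e$, exactly one frame $(a,\iota)$ has $J_{ea}\iota=\kappa$ if $\kappa\sF\subseteq J_{ea}\sV_a$, and none does otherwise.
\end{quote}

The links of the local system are links of the original system, so the local system is tame. It has the common subspace $\sF$. By the first step, its operators $L_n^x$ satisfy \eqref{eq:gap} with some constant $C_x$.

For a family $\tilde f$ indexed by the frames, put $(\Pi_x\tilde f)_a\triangleq\sum_\iota\tilde f_{a,\iota}$. The norm of $\Pi_x$ is bounded independently of $n$. Since $(L_n\Pi_x\tilde f)_e=\sum_\kappa(L_n^x\tilde f)_{e,\kappa}$, we have
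\begin{equation}\label{eq:push}
\Pi_x(\ker L_n^x)\subseteq\ker L_n .
\end{equation}

\subsubsection{A partition of unity}
We construct finitely many points $x$, and continuous functions $\chi^x_{a,\iota}:\St(\sV_a)\to[0,1]$ and $\chi^x_{e,\kappa}:\St(\sH_e)\to[0,1]$, such that
\begin{equation}\label{eq:one}
\sum_x\sum_\iota\chi^x_{a,\iota}=1\qquad\text{for every }a,
\end{equation}
and such that, for $a\in\mathcal I_e$,
\begin{equation}\label{eq:compat}
\chi^x_{e,\kappa}(J_{ea}\rho J_{ea}^*)=
\begin{cases}
\chi^x_{a,\iota}(\rho)&\text{if $(a,\iota)$ is a frame with }J_{ea}\iota=\kappa,\\
0&\text{if there is no such frame.}
\end{cases}
\end{equation}

The class of $x$ consists of the points $(a,\iota\rho_0\iota^*)$. Each of them arises from the same number $m_x$ of frames, because a chain between two of these points induces a bijection between their frames. Choose $\delta_x>0$ with two properties. First, distinct points of the class that lie in the same $\St(\sV_a)$ are more than $2\delta_x$ apart. Second, whenever $a\in\mathcal I_e$ and $\kappa\sF\not\subseteq J_{ea}\sV_a$, the state $\kappa\rho_0\kappa^*$ is at distance more than $\delta_x$ from the compact set $J_{ea}\St(\sV_a)J_{ea}^*$, which does not contain it. Let $\Omega_x$ be the union of the open $\delta_x$-balls around the points of the class, each ball taken inside its own $\St(\sV_a)$.

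Since $\sim$ has a closed graph, the quotient $\Omega/{\sim}$ is compact Hausdorff and the quotient map is closed. The classes contained in $\Omega_x$ thus form an open neighborhood of the class of $x$. Take a finite subcover and a subordinate partition of unity. This gives finitely many continuous functions $\varphi_x:\Omega\to[0,1]$ that are constant on classes, vanish outside $\Omega_x$, and sum to one. Put
\[
\chi^x_{a,\iota}(\rho)\triangleq\frac{\varphi_x(a,\rho)}{m_x}\,\mathbf 1\{\operatorname{dist}(\rho,\iota\rho_0\iota^*)<\delta_x\}.
\]
These functions are continuous, because $\varphi_x$ vanishes on the boundary of each ball, and they satisfy \eqref{eq:one}. For states $\omega=J_{ea}\rho J_{ea}^*$ with $a\in\mathcal I_e$, put
\[
\chi^x_{e,\kappa}(\omega)\triangleq\frac{\varphi_x(a,\rho)}{m_x}\,\mathbf 1\{\operatorname{dist}(\omega,\kappa\rho_0\kappa^*)<\delta_x\}.
\]
This is well defined, because two pairs $(a,\rho)$ that give the same $\omega$ are related by a link. It satisfies \eqref{eq:compat} by (F) and the choice of $\delta_x$. It is therefore continuous on each of finitely many closed sets that cover its domain, and Tietze's theorem extends it to $\St(\sH_e)$.

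\subsubsection{Assembling the pieces}
Let $\xi\in(0,1]$. Choose operators $G^x_{a,\iota}$ and $G^x_{e,\kappa}$, with a common $\ell$, whose symbols are uniformly within $\xi$ of $\chi^x_{a,\iota}$ and $\chi^x_{e,\kappa}$. Given $f$, define
\[
f^x_{a,\iota}\triangleq(G^x_{a,\iota})^{[n]}f_a .
\]
The constants $c_1,\ldots,c_4$ below depend only on the system and the chosen points $x$, and not on $\xi$, $n$ or $f$. All estimates hold for $n\ge n_0(\xi)$.

By \eqref{eq:one} and the first part of Lemma~\ref{lem:mf}, applied to $\mathrm{id}-\sum_{x,\iota}G^x_{a,\iota}$,
\begin{equation}\label{eq:recon}
\Big\|f-\sum_x\Pi_xf^x\Big\|\le c_1\xi\|f\| .
\end{equation}
Next fix an equation $(e,\kappa)$ and $a\in\mathcal I_e$. By \eqref{eq:compat}, the symbol of $(G^x_{e,\kappa})_{J_{ea}}$ is within $2\xi$ of the symbol of $G^x_{a,\iota}$ if a frame with $J_{ea}\iota=\kappa$ exists, and within $\xi$ of zero otherwise. By both parts of Lemma~\ref{lem:mf}, the operator $(G^x_{e,\kappa})^{[n]}J_{ea}^{\otimes n}$ is then within $3\xi$ of $J_{ea}^{\otimes n}(G^x_{a,\iota})^{[n]}$ or of zero, respectively. Summing over $a\in\mathcal I_e$ gives
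\[
\Big\|(L_n^xf^x)_{e,\kappa}-\big(\mathrm{id}\otimes(G^x_{e,\kappa})^{[n]}\big)(L_nf)_e\Big\|\le c_2\xi\|f\| .
\]
Lemma~\ref{lem:mf} also gives $\|(G^x_{e,\kappa})^{[n]}\|\le3$. Hence
\[
\operatorname{dist}(f^x,\ker L_n^x)\le C_x\|L_n^xf^x\|\le c_3\big(\|L_nf\|+\xi\|f\|\big).
\]
Combining this with \eqref{eq:push} and \eqref{eq:recon}, we obtain, for some $c_4\geq1$,
\[
\operatorname{dist}(f,\ker L_n)\le c_4\big(\|L_nf\|+\xi\|f\|\big).
\]

Both sides of \eqref{eq:gap} are unchanged when an element of $\ker L_n$ is added to $f$. We may thus assume $f\perp\ker L_n$, so that the left-hand side above equals $\|f\|$. Choosing $\xi=1/(2c_4)$ gives $\|f\|\le2c_4\|L_nf\|$ for all large $n$. This completes the induction. \hfill$\blacksquare$

\end{document}
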